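# RECURRING TRIPARTITIONS IN CONVEX QUADRATICALLY CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the right–hand side of a convex quadratic program moves along a line, each tripartition occurs on a single interval. We measure how far this property fails under convex quadratic constraints. Consider problems with $n$ variables and $m\ge2$ inequality constraints that are strictly feasible and solvable on an interval of parameter values, and put $k=\min\{m-1,n\}$ and $h=\max\{m-1,n\}$. We show that the largest number of times one constraint can switch between being slack and having a positive multiplier lies between

$$\sum_{r=0}^k2^r\binom hr\qquad\text{and}\qquad\sum_{r=0}^k2^r\binom kr\binom hr .$$

The upper bound needs no nondegeneracy assumption. It follows that the maximum is $(1+o(1))\,2^k\binom hk$ when $k^2/h\to0$, in particular when one of $m$ and $n$ is fixed and the other grows. For $n\ge m-1$ a single tripartition can occupy $2^{m-2}\binom n{m-1}$ separate intervals. The examples can be written as mean–variance models with additional variance limits.

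**Key words:** Quadratically Constrained Programming, Parametric Programming, Tripartitions, Algebraic Degree, Lower Bounds, Mean–Variance Portfolio Theory.

## 1 Introduction

We study convex quadratically constrained programs whose right–hand side depends linearly on a parameter $\lambda$. For linear constraints the subject goes back to Markowitz [9]. Berkelaar, Jansen, Roos and Terlaky [3] treated that case without nondegeneracy assumptions by means of the *tripartition*. It divides the inequalities into those that are slack in some optimal solution, those that have a positive multiplier in some dual optimal solution, and the rest.

Their analysis rests on an interval property [3, Lemma 3.1]: if two parameter values have the same tripartition, then so do all values in between. Hence the number of transition-points is bounded in terms of the number of inequalities alone. The approach was extended to simultaneous perturbations in [5]. At the end of [3] it is asked whether the ideas carry over to, among other classes, quadratically constrained programs.

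The interval property does not carry over, and our aim is to find the bound that takes its place. Let $\sigma(m,n)$ be the largest number of times that one of $m\ge2$ convex quadratic constraints in $n$ variables can switch between being slack and having a positive multiplier. We assume only that the problem is strictly feasible and solvable for the parameter values considered. With $k$ and $h$ as in the abstract we prove

$$\sum_{r=0}^k2^r\binom hr\;\le\;\sigma(m,n)\;\le\;\sum_{r=0}^k2^r\binom kr\binom hr. \tag{1}$$

The two sums have the same last term. They therefore determine $\sigma(m,n)$ asymptotically, leading constant included, in both of the following cases.

- For fixed $m$ we have $\sigma(m,n)\sim(2n)^{m-1}/(m-1)!$, although there are at most $3^m$ tripartitions.
- For fixed $n$ we have $\sigma(m,n)\sim(2m)^n/n!$.

For $k=1$ the bounds coincide. When $m$ and $n$ are comparable an exponential gap remains: we obtain $4.65^n\le\sigma(n+1,n)\le5.83^n$ for large $n$.

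The earlier lower bounds known to us concern linear constraints. Murty [13] gave exponentially many transition-points in linear programming. Gärtner, Jaggi and Maria [4] and Mairal and Yu [8] did so for the support vector machine and the lasso. In these examples no tripartition recurs. For linear programs with a fixed number $n$ of variables, the worst-case number of transition-points has order $m^{\lceil n/2\rceil}$, by the upper bound theorem [10] and the construction of Amenta and Ziegler [1]. By (1), quadratic constraints allow order $m^n$.

Optimal partitions under a parameter have also been studied for second-order cone programs by Mohammad-Nezhad and Terlaky [11], and for semidefinite programs by Hauenstein et al. [6], who prove that there are finitely many transition-points.

The counting step in our upper bound is a standard use of Bézout's theorem. The number $2^r\binom nr$ that it produces is the algebraic degree found by Nie and Ranestad [14] for a quadratic program with $r$ active quadratic constraints. That degree counts complex critical points, of which a strictly convex problem has at most one as its optimal solution. Our main contribution is to show that along a line of convex problems the last term of the Bézout count is attained in full by optimal solutions. We produce these solutions by separating scales, an idea familiar from Viro's method in real algebraic geometry (see Sturmfels [15]).

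Section 2 gives the definitions and a small example. Section 3 proves (1) and its consequences. Section 4 transfers the lower bound to mean–variance models.

## 2 Problem description

Let $q_0,\dots,q_m$ be convex polynomials of degree at most two on $\mathbb R^n$, with $m\ge2$ and $n\ge1$, and let $b,\Delta b\in\mathbb R^m$. Put $g_i(x,\lambda):=q_i(x)-b_i-\lambda\Delta b_i$. The parametric problem is

$$(\mathrm{QC}_\lambda)\qquad\min_x\{\,q_0(x)\ :\ g_i(x,\lambda)\le0,\ i=1,\dots,m\,\}.$$

Its optimal value is denoted by $\phi(\lambda)$. Throughout, $\Lambda$ is an open interval such that for every $\lambda\in\Lambda$ the problem has an optimal solution and a *strictly feasible* point, that is, a point with $g_i(x,\lambda)<0$ for all $i$.

A *multiplier vector* is a vector $\mu\ge0$ such that

$$q_0(x)+\sum_i\mu_ig_i(x,\lambda)\ge\phi(\lambda)\quad\text{for all }x\in\mathbb R^n.$$

Such a vector exists by strict feasibility, and it is complementary to every optimal solution. The tripartition $\pi_\lambda=(\mathcal B_\lambda,\mathcal N_\lambda,\mathcal T_\lambda)$ is given by

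$$\begin{aligned}
\mathcal B_\lambda&=\{\,i: g_i(x,\lambda)<0\text{ for some optimal }x\,\},\\
\mathcal N_\lambda&=\{\,i:\mu_i>0\text{ for some multiplier vector }\mu\,\},\\
\mathcal T_\lambda&=\{1,\dots,m\}\setminus(\mathcal B_\lambda\cup\mathcal N_\lambda).
\end{aligned}$$

A *transition-point* is a point of $\Lambda$ that has no neighborhood on which $\pi_\lambda$ is constant. Constraint $i$ *switches $\ell$ times* if there are values $\lambda_0<\dots<\lambda_\ell$ in $\Lambda$ at which $i$ belongs alternately to $\mathcal B_\lambda$ and $\mathcal N_\lambda$, starting with either set. We write $\sigma(m,n)$ for the supremum of $\ell$ over all problems and constraints. The upper bound in (1) is the Delannoy number

$$D:=\sum_{r\ge0}2^r\binom{m-1}r\binom nr .$$

We use the following known results.

**Lemma 2.1**
*(i) [16, 7] A convex quadratically constrained quadratic program that is feasible and bounded below has an optimal solution.*

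*(ii) [2] If $q_0$ is strictly convex, the optimal solution is unique. Wherever a strictly feasible point exists, this solution depends continuously on $\lambda$, $b$ and the linear part of $q_0$.*

*(iii) [12] Consider $n+r$ polynomial equations in $(x,\mu)\in\mathbb C^n\times\mathbb C^r$, where the $i$th has degree at most $d_i$ in $x$ and at most $d_i'$ in $\mu$. The number of isolated solutions is at most the coefficient of $\alpha^n\beta^r$ in $\prod_i(d_i\alpha+d_i'\beta)$.*

One quadratic constraint is enough to destroy the interval property.

**Example 2.2** Minimize $(x-4)^2$ subject to $4x-3\le\lambda$ and $x^2\le\lambda$, with $\Lambda=(0,\infty)$.

| | $x$ | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ |
|---|---|---|---|---|
| $0<\lambda<1$ | $\sqrt\lambda$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |
| $\lambda=1$ | $1$ | $\emptyset$ | $\{1,2\}$ | $\emptyset$ |
| $1<\lambda<9$ | $(\lambda+3)/4$ | $\{2\}$ | $\{1\}$ | $\emptyset$ |
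| $\lambda=9$ | $3$ | $\emptyset$ | $\{1,2\}$ | $\emptyset$ |
| $9<\lambda<16$ | $\sqrt\lambda$ | $\{1\}$ | $\{2\}$ | $\emptyset$ |
| $\lambda=16$ | $4$ | $\{1\}$ | $\emptyset$ | $\{2\}$ |
| $\lambda>16$ | $4$ | $\{1,2\}$ | $\emptyset$ | $\emptyset$ |

The second constraint switches three times, and here $D=3$. ■

## 3 Analysis

We first prove the upper bound. We then reduce the lower bound to a count of zeros on the faces of a simplex, and give one construction for many variables and one for many constraints.

### 3.1 The upper bound

The first lemma removes the difficulties caused by multiple optimal solutions and by the set $\mathcal T$.

**Lemma 3.1** *Let $\lambda_0<\dots<\lambda_\ell$ be in $\Lambda$. Suppose that one of the statements '$m\in\mathcal B_{\lambda_s}$' and '$m\in\mathcal N_{\lambda_s}$' is alternately true and false as $s$ increases. Then there are a strictly convex quadratic $f$ and a number $\kappa$ with the following property. If $x(\lambda)$ minimizes $f$ subject to the first $m-1$ constraints, then the numbers $g_m(x(\lambda_s),\lambda_s)+\kappa$ are nonzero and alternate in sign.*

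**Proof:** We reduce the case of $\mathcal B$ to that of $\mathcal N$ by decreasing $b_m$ slightly; this change can be absorbed in $\kappa$ afterwards. Strict feasibility at the $\lambda_s$ is preserved, and by Lemma 2.1(i) so is solvability.

If $m\in\mathcal B_{\lambda_s}$, this remains true, so $m\notin\mathcal N_{\lambda_s}$ in the new problem. If $m\notin\mathcal B_{\lambda_s}$, no optimal solution of the new problem is optimal in the old one, so the optimal value strictly increases. A new multiplier vector with $\mu_m=0$ would make the new optimal value a lower bound for the old problem. Hence $m\in\mathcal N_{\lambda_s}$ in the new problem.

Now let membership in $\mathcal N$ alternate. For given $s$ write $g=g_m(\cdot,\lambda_s)$ and $\phi=\phi(\lambda_s)$, and let $F$ be the set defined by the first $m-1$ constraints. For each $s$ with $m\in\mathcal N_{\lambda_s}$ fix a multiplier vector with $\mu_m>0$. Choose $\delta>0$ smaller than all these values $\mu_m$.

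If $m\notin\mathcal N_{\lambda_s}$, every multiplier vector has $\mu_m=0$, so $q_0\ge\phi$ on $F$. Moreover, some $y\in F$ satisfies $q_0(y)+\delta g(y)<\phi$. Otherwise Lagrange duality for the minimization of $q_0+\delta g$ over $F$ would give a multiplier vector with $\mu_m=\delta$. Choose $\kappa>0$ such that $q_0(y)+\delta g(y)<\phi-\delta\kappa$ for all these $s$.

Put $f:=q_0+\delta q_m+\delta'\|x\|^2$ with $\delta'>0$ small, and let $x=x(\lambda_s)$. If $m\notin\mathcal N_{\lambda_s}$, then $f(x)\le f(y)$ gives

$$\delta g(x)\le q_0(x)+\delta g(x)-\phi\le q_0(y)+\delta g(y)-\phi+\delta'\|y\|^2<-\delta\kappa .$$

If $m\in\mathcal N_{\lambda_s}$, let $y$ be optimal in $(\mathrm{QC}_{\lambda_s})$. Then

$$q_0(x)+\delta g(x)\le\phi+\delta'\|y\|^2,\qquad q_0(x)+\mu_mg(x)\ge\phi .$$

Thus $(\mu_m-\delta)g(x)\ge-\delta'\|y\|^2$, and $g(x)>-\kappa$ for small $\delta'$. □

**Theorem 3.2** *Along any increasing sequence in $\Lambda$, the membership of a given index in $\mathcal B_\lambda$ changes at most $D$ times, and the same holds for $\mathcal N_\lambda$. In particular $\sigma(m,n)\le D$, and there are at most $2mD$ transition-points.*

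**Proof:** Let the index be $m$ and suppose there are $\ell$ changes. Apply Lemma 3.1 and absorb $\kappa$ in $b_m$. For $J\subseteq\{1,\dots,m-1\}$ with $|J|=r$, consider the square system

$$\nabla f(x)+\sum_{j\in J}\mu_j\nabla q_j(x)=0,\qquad g_j(x,\lambda)=0\quad(j\in J\cup\{m\}) \tag{2}$$

in the unknowns $(x,\lambda,\mu_J)$. The linear part of $f$ and the vector $b$ supply an independent constant term for each equation. By Sard's theorem, after an arbitrarily small change of these data, every real solution of every system (2) has a nonsingular Jacobian. By Lemma 2.1(ii) a small change preserves the alternating signs.

Strict feasibility at $\lambda_0$ and $\lambda_\ell$ implies strict feasibility in between. So $g_m(x(\lambda),\lambda)$ is continuous on $[\lambda_0,\lambda_\ell]$ and has at least $\ell$ distinct zeros. By the optimality conditions, each zero gives a solution of (2) for some $J$.

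If (2) has a nonsingular solution, then $\Delta b_j\ne0$ for some $j\in J\cup\{m\}$, and we use that equation to eliminate $\lambda$. There remain $r$ equations of degree at most two in $x$ alone, and $n$ equations of degree at most one in each of $x$ and $\mu$. The coefficient of $\alpha^n\beta^r$ in $(2\alpha)^r(\alpha+\beta)^n$ is $2^r\binom nr$. Lemma 2.1(iii) and summation over $J$ give $\ell\le D$.

Each of the $2m$ sets $\{\lambda:i\in\mathcal B_\lambda\}$ and $\{\lambda:i\in\mathcal N_\lambda\}$ therefore has at most $D$ boundary points in $\Lambda$, because disjoint neighborhoods of such points each contain a change. Every transition-point is such a boundary point. □

### 3.2 Nearly spherical problems

Let $W_0,\dots,W_{m-1}$ be quadratic forms in $(x_0,x_1,\dots,x_n)$, and put $W_m:=0$. For $0<\delta\le1/8$ we call this family *$\delta$-small* if $|W_j(z)|\le\delta\|z\|^2$ for all $j$ and $z$. With $x=(x_1,\dots,x_n)$ define

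$$q_j(x):=\tfrac12\|x\|^2-W_j(1,x),\qquad j=0,\dots,m,$$

and consider

$$(\mathrm P_\lambda)\qquad\min_x\{\,q_0(x)\ :\ q_j(x)\le\lambda,\ j=1,\dots,m\,\}.$$

All Hessians lie within $2\delta$ of the identity, so all $q_j$ are strictly convex.

Let $\Theta$ be the unit simplex with vertices $e_0,\dots,e_{m-1}$, and let $\Theta_S$ be the face spanned by the $e_j$ with $j\in S$. For $\theta\in\Theta$ let $x(\theta)$ be the unconstrained minimizer of $\sum_j\theta_jq_j$. It is the unique solution of

$$x=\sum_j\theta_j\nabla_xW_j(1,x), \tag{3}$$

and it is smooth on a neighborhood of $\Theta$. Put $\omega_j(\theta):=W_j(1,x(\theta))$. From (3) we get $\|x\|^2\le4\delta^2(1+\|x\|^2)$, and hence

$$\|x(\theta)\|\le3\delta,\qquad|\omega_j(\theta)|<\tfrac14. \tag{4}$$

Let $S\subseteq\{0,\dots,m-1\}$ be nonempty, with least element $u$. A point $\theta\in\Theta$ with support $S$ is called an *$S$-node* if

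- (a) $\omega_j(\theta)=0$ for $j\in S\setminus\{u\}$;
- (b) $\omega_j(\theta)>0$ for all other $j$ with $u\le j\le m-1$;
- (c) the map $(\omega_j)_{j\in S\setminus\{u\}}$, restricted to $\Theta_S$, has a nonsingular Jacobian at $\theta$.

For $S=\{u\}$ only (b) is a condition. Nodes with $u=0$ produce switches, as the next lemma shows. The others are needed for an induction.

**Lemma 3.3** *Let a $\delta$-small family satisfy*

$$W_j(1,0)>0\quad(1\le j\le m-1),\qquad x(e_0)\ne0. \tag{5}$$

*Then $(\mathrm P_\lambda)$ is strictly feasible and solvable on $\Lambda=(0,\infty)$. If there are $\ell$ nodes whose support contains $0$, then constraint $m$ switches $\ell$ times and there are at least $\ell$ transition-points.*

**Proof:** For $\lambda>0$ the point $x=0$ is strictly feasible and the feasible set is compact. Let $(\mathrm R_\lambda)$ be the problem $(\mathrm P_\lambda)$ without constraint $m$. Its optimal solution is unique.

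Let $\theta$ be an $S$-node with $0\in S$. By the inverse function theorem there is a continuous curve $\theta(t)$ with support $S$ and $\theta(0)=\theta$ such that, for small $|t|$,

$$\omega_j(\theta(t))=t\quad(j\in S\setminus\{0\}),\qquad\omega_j(\theta(t))>t\quad(j\notin S,\ j\le m-1).$$

For $S=\{0\}$ the curve is constant. Put $x^t:=x(\theta(t))$ and $\lambda(t):=\frac12\|x^t\|^2-t$. By (5) and (a) we have $x(\theta)\ne0$, so $\lambda(0)>0$.

The point $x^t$ is feasible in $(\mathrm R_{\lambda(t)})$, with active set $S\setminus\{0\}$. It is optimal there, with positive multipliers $\theta_j(t)/\theta_0(t)$. Furthermore,

$$q_m(x^t)-\lambda(t)=t.$$

For $t\le0$ it follows that $x^t$ is the optimal solution of $(\mathrm P_{\lambda(t)})$. Hence $m\notin\mathcal B_{\lambda(0)}$, while

$$\pi_{\lambda(t)}=(\{1,\dots,m\}\setminus S,\ S\setminus\{0\},\ \emptyset)\qquad\text{for }t<0. \tag{6}$$

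For $t>0$ the unique optimal solution of $(\mathrm R_{\lambda(t)})$ violates constraint $m$. So no multiplier vector of $(\mathrm P_{\lambda(t)})$ has $\mu_m=0$, and $m\in\mathcal N_{\lambda(t)}$. Thus constraint $m$ switches in every neighborhood of $\lambda(0)$.

It remains to show that different nodes give different values $\lambda(0)$. Two nodes with the same value have the same $x(\theta)$, by uniqueness. By (a) and (b) they then have the same support. Since (3) is linear in $\theta$, the map $x(\cdot)$ is constant on the segment joining them. By (c) the two nodes coincide. □

### 3.3 Many variables

Call a nonempty set $S\subseteq\{0,\dots,m-1\}$ *alternating* if its consecutive elements differ by odd numbers. We add variables one at a time. Each step keeps all existing nodes, and creates two new nodes in a face near each node in one of its facets.

**Lemma 3.4** *For every $n\ge0$ and $0<\delta\le1/8$ there is a $\delta$-small family for which every alternating set $S$ with $r+1$ elements has at least $2^r\binom nr$ nodes. For $n\ge1$ the family satisfies (5).*

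**Proof:** For $n=0$ take $W_j=\delta x_0^2$ for $j\le m-1$. Then every vertex of $\Theta$ is a node, as required.

Suppose a $(\delta/2)$-small family $W_j$ has been constructed for $n$. For $\varepsilon>0$ put $a_j:=(-\varepsilon)^{j+1}$ and

$$\widetilde W_j(x_0,\dots,x_{n+1}):=a_j^2x_0^2+a_jx_0x_1+W_j(x_1,\dots,x_{n+1}),\qquad 0\le j\le m-1.$$

For small $\varepsilon$ this family is $\delta$-small.

We compute the new minimizer. For fixed $x_1=z$, homogeneity shows that the best value of $(x_2,\dots,x_{n+1})$ is $z\,x(\theta)$. Minimizing over $z$ then gives

$$z=\gamma(\theta)\sum_j\theta_ja_j,\qquad\frac1{\gamma(\theta)}=1+\|x(\theta)\|^2-2\sum_j\theta_j\omega_j(\theta).$$

By (4) the function $\gamma$ is positive and smooth, and it does not depend on $\varepsilon$. The new functions are

$$\widetilde\omega_j(\theta)=a_j^2+a_jz+z^2\omega_j(\theta). \tag{7}$$

Since $\widetilde W_j(1,0)=a_j^2$, and $z\ne0$ at $\theta=e_0$, condition (5) holds. Let $S$ be alternating, with $r+1$ elements and least element $u$. We find new $S$-nodes of two kinds.

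*(i) Near an old $S$-node.* On $\Theta_S$ the quantity $\zeta:=z/a_u$ is smooth in $(\theta,\varepsilon)$, also at $\varepsilon=0$, where it equals $\gamma(\theta)\theta_u$. This is positive at the old node. For $j\ge u$ the function $\widetilde\omega_j/a_u^2$ is smooth as well, and by (7) its value at $\varepsilon=0$ is

$$1+\zeta+\zeta^2\omega_u\quad(j=u),\qquad\zeta^2\omega_j\quad(j>u).$$

These limit functions satisfy (a)–(c) at the old node. By the implicit function theorem there is a new $S$-node nearby for all small $\varepsilon>0$.

*(ii) Near an old $S'$-node $\bar\theta$, where $r\ge1$ and $S'=S\setminus\{u\}$.* The set $S'$ is alternating; let $v$ be its least element. On $\Theta_S$ we use coordinates $(s,\theta')$, with $\theta'\in\Theta_{S'}$, defined by

$$\theta=\varepsilon^{v-u}s\,e_u+(1-\varepsilon^{v-u}s)\,\theta'.$$

As $v-u$ is odd, $\varepsilon^{v-u}a_u=-a_v$. Therefore $\zeta:=z/a_v$ is smooth in $(s,\theta',\varepsilon)$, and at $\varepsilon=0$ it equals $\gamma(\theta')(\theta'_v-s)$. By (7) the following quotients are smooth, and at $\varepsilon=0$ they take the values shown:

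$$\frac{\widetilde\omega_j}{a_j^2}=1\quad(u\le j<v),\qquad
\frac{\widetilde\omega_v}{a_v^2}=1+\zeta+\zeta^2\omega_v(\theta'),\qquad
\frac{\widetilde\omega_j}{a_v^2}=\zeta^2\omega_j(\theta')\quad(j>v).$$

By (b) and (4) we have $0<\omega_v(\bar\theta)<1/4$. Hence $1+\zeta+\zeta^2\omega_v(\bar\theta)$ has two simple negative roots. With $\theta'=\bar\theta$, each root is attained at one value $s>0$.

At both points the limit functions satisfy (a) and (b) for $S$. Their Jacobian is block triangular. The row for $v$ has a nonzero derivative in $s$. The rows for $j\in S$ with $j>v$ have zero derivative in $s$, and their derivative in $\theta'$ is $\zeta^2$ times the Jacobian of the old node. So (c) holds too, and the implicit function theorem gives two new $S$-nodes for all small $\varepsilon>0$.

Only finitely many old nodes are used, so one $\varepsilon$ serves for all. Nodes of the same kind are distinct, because their limits in the coordinates used are distinct. Nodes of different kinds are distinct, because $\theta_u\to0$ for the second kind only. Their number is at least

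$$2^r\binom nr+2\cdot2^{r-1}\binom n{r-1}=2^r\binom{n+1}r .\qquad\square$$

For $n\ge m-1$ and $S=\{0,\dots,m-1\}$ this gives $2^{m-1}\binom n{m-1}$ nodes. So the Bézout number of system (2), with $f=q_0$ and $J=\{1,\dots,m-1\}$, is attained by real solutions with positive multipliers.

### 3.4 Many constraints

When $m$ is large, the restriction to alternating sets loses a constant factor. The next construction removes this restriction. Each active constraint fixes one ratio $x_i/x_{i-1}$ at one of two values, and its multiplier produces the next variable $x_{i+1}$. An extra term in $x_{i-1}x_{i+1}$ gives that variable the right sign for every later constraint.

**Lemma 3.5** *For every $n\ge1$ and $0<\delta\le1/8$ there is a $\delta$-small family satisfying (5) for which every set $S\ni0$ with $r+1\le n+1$ elements has at least $2^r$ nodes.*

**Proof:** Let $0<\varepsilon<1$. Put $\varepsilon_{n+1}:=\varepsilon$ and $\varepsilon_i:=\varepsilon_{i+1}^{11m}$ for $i=n,\dots,1$. For $1\le j\le m-1$ and $0\le i\le n$ define

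$$d_{ji}:=\varepsilon\,(\varepsilon_{i+1}\cdots\varepsilon_n)^{2j},\qquad\xi_{ji}:=d_{ji}x_i .$$

Since $\varepsilon_{i+1}\cdots\varepsilon_{n+1}\ge\varepsilon_{i+1}^2$, we have $\varepsilon_{i+1}^{4m}\le d_{ji}\le\varepsilon$. The family is

$$W_0:=\varepsilon\sum_{i=1}^nx_{i-1}x_i,\qquad
W_j:=\sum_{i=0}^n\xi_{ji}^2-3\sum_{i=1}^n\xi_{j,i-1}\xi_{ji}+\sum_{i=2}^n\varepsilon_i^{-1}\xi_{j,i-2}\,\xi_{ji}.$$

All its coefficients are $O(\varepsilon)$, so it is $\delta$-small for small $\varepsilon$. Condition (5) holds because $W_j(1,0)=d_{j0}^2$ and $\nabla_xW_0(1,0)\ne0$.

Let first $r\ge1$. Put $p:=n-r+1$ and write $S=\{0,j_p,\dots,j_n\}$ with $0<j_p<\dots<j_n$. Define $\rho_i:=\varepsilon_i^{2j_i}$ for $i\ge p$, and $\rho_i:=\rho_p$ for $i<p$. With $x_0=1$, we replace $x$ and $\theta\in\Theta_S$ by positive unknowns $\tau_1,\dots,\tau_n$ and $\eta_0,\eta_p,\dots,\eta_{n-1}$:

$$x_i=\tau_i\rho_ix_{i-1},\qquad\theta_0=\frac{\eta_0\rho_p}{\varepsilon},\qquad
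\theta_{j_s}=\frac{\eta_s\,\varepsilon_{s+1}\,x_{s+1}^2}{\xi_{j_s,s-1}\,\xi_{j_s,s+1}}\quad(p\le s<n). \tag{8}$$

The remaining coordinate $\theta_{j_n}$ is one minus the sum of the others. For fixed $\varepsilon$ this is a smooth change of coordinates. We let $\varepsilon\to0$, with $(\tau,\eta)$ in a compact set of positive vectors.

*Step 1: the values of the forms.* Fix $j\in\{1,\dots,m-1\}$, write $\xi_i=\xi_{ji}$, and put $t:=p-1+|\{i:j_i<j\}|$. From $\xi_i/\xi_{i-1}=\tau_i\rho_i\varepsilon_i^{-2j}$ we obtain

$$\begin{aligned}
\xi_{i-1}&=O(\varepsilon_i\xi_i)&&\text{if }1\le i\le t,\\
\xi_i&=\tau_i\xi_{i-1}&&\text{if }i=t+1\text{ and }j_i=j,\\
\xi_i&=O(\varepsilon_i^2\xi_{i-1})&&\text{for all other }i>t.
\end{aligned} \tag{9}$$

For $i<p$ the first line uses $\rho_p\ge\varepsilon_p^{2m}\ge\varepsilon_i$.

In particular $\xi_i=O(\xi_t)$ for all $i$. The term $\varepsilon_i^{-1}\xi_{i-2}\xi_i$ is $O(\xi_t^2\,\varepsilon_{i-1}/\varepsilon_i)$ if $i\le t+1$, and $O(\xi_t^2\,\varepsilon_i)$ if $i\ge t+2$. Hence

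$$\frac{W_j}{\xi_t^2}\longrightarrow
\begin{cases}1-3\tau_s+\tau_s^2&\text{if }j=j_s,\\ 1&\text{if }j\notin S.\end{cases} \tag{10}$$

*Step 2: the weights.* We have $\theta_0\to0$. For $p\le s<n$, substitution in (8) gives

$$\theta_{j_s}=\eta_s\tau_s\tau_{s+1}\,\frac{\varepsilon_{s+1}^{1+2(j_{s+1}-j_s)}}{d_{j_s,s+1}^{\,2}}
=O\!\left(\varepsilon_{s+1}^{1+2(j_{s+1}-j_s)}\,\varepsilon_{s+2}^{-8m}\right)=O(\varepsilon_{s+1}^2). \tag{11}$$

Thus $\theta_{j_n}\to1$, and for small $\varepsilon$ the point $\theta$ lies in $\Theta$ and has support $S$.

*Step 3: equation (3).* Divide its $i$th row by $x_i$. The terms on the right that contain $x_i$, $x_{i+1}$ or $x_{i+2}$ then become $O(\varepsilon)$. We are left with

$$1=\frac{\eta_0\rho_p}{\tau_i\rho_i}+\sum_{s=p}^n\theta_{j_s}(Y_{si}-3X_{si})+O(\varepsilon),$$

where

$$X_{si}:=\frac{\xi_{j_s,i-1}\,\xi_{j_s,i}}{x_i^2},\qquad Y_{si}:=\frac{\xi_{j_s,i-2}\,\xi_{j_s,i}}{\varepsilon_i\,x_i^2}\quad(i\ge2),\qquad Y_{s1}:=0.$$

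The first term on the right equals $\eta_0/\tau_i$ for $i\le p$, and tends to zero for $i>p$. For the terms of the sum there are four cases.

- If $s\ge i$, then (9) with $t=s-1$ shows that $X_{si}$ and $Y_{si}$ are $O(d_{j_s,i}^{\,2})$. The term tends to zero.
- If $s=i-1$, then $\theta_{j_s}Y_{si}=\eta_s$ by (8), and $X_{si}=\varepsilon_i\tau_sY_{si}$. The term tends to $\eta_{i-1}$.
- If $s=i-2$, then $X_{si}=O(\varepsilon_i^{-2m})$ and $Y_{si}=O\big(\varepsilon_{i-1}^{-2(j_{i-1}-j_{i-2})}\varepsilon_i^{-2m}\big)$. By (11) the term is $O(\varepsilon_{i-1}\varepsilon_i^{-10m})$, which tends to zero.
- If $s\le i-3$, then $X_{si}$ and $Y_{si}$ are $O(\varepsilon_{i-1}^{-4m})$, while $\theta_{j_s}=O(\varepsilon_{i-2}^2)$. The term tends to zero.

*Step 4: the limit system.* After these scalings, equation (3) and the equations $W_j=0$ for $j\in S\setminus\{0\}$ tend to

$$\eta_0/\tau_i=1\quad(i\le p),\qquad\eta_{i-1}=1\quad(i>p),\qquad1-3\tau_i+\tau_i^2=0\quad(i\ge p).$$

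This system has $2^r$ solutions, one for each choice of $\tau_p,\dots,\tau_n\in\{(3\pm\sqrt5)/2\}$. All are positive and have a nonsingular Jacobian.

The scaled expressions are Laurent polynomials in $\varepsilon$, $\tau$ and $\eta$. They have finite limits for all positive $(\tau,\eta)$, so they contain no negative power of $\varepsilon$ and are smooth at $\varepsilon=0$. The implicit function theorem now gives $2^r$ distinct nonsingular solutions $(x,\theta)$ for all small $\varepsilon>0$.

These solutions satisfy (a). Eliminating $x$ by means of (3) preserves nonsingularity, which gives (c). Condition (b) follows from (10) for $j\notin S$, and from $x>0$ for $j=0$.

Finally let $r=0$. The point $x(e_0)$ solves $x_i=\varepsilon(x_{i-1}+x_{i+1})$, where $x_{n+1}:=0$. Backward induction gives $x_i/x_{i-1}=\varepsilon(1+o(1))$. So for every $j\ge1$ the first line of (9) holds with $t=n$, and $W_j/\xi_{jn}^2\to1$. As $W_0>0$ too, $e_0$ is a node.

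There are finitely many sets $S$, so one $\varepsilon$ serves for all. □

### 3.5 Switches and transition-points

We can now state the main result.

**Theorem 3.6** *Let $m\ge2$, $n\ge1$, $k=\min\{m-1,n\}$ and $h=\max\{m-1,n\}$. Then*

$$L:=\sum_{r=0}^k2^r\binom hr\;\le\;\sigma(m,n)\;\le\;\sum_{r=0}^k2^r\binom kr\binom hr=D .$$

*The largest possible number of transition-points lies between $L$ and $2mD$. Both lower bounds hold for problems with $b=0$ and $\Delta b=(1,\dots,1)^T$ in which all Hessians are arbitrarily close to the identity.*

**Proof:** The upper bounds are Theorem 3.2. If $n\ge m-1$, apply Lemma 3.4 to the sets $\{0,\dots,r\}$ with $r\le k$. If $n<m-1$, apply Lemma 3.5 to all sets $S\ni0$ with at most $k+1$ elements. In both cases there are at least $L$ nodes whose support contains $0$, and Lemma 3.3 applies. □

**Corollary 3.7**
*(i) $\sigma(2,n)=2n+1$ and $\sigma(m,1)=2m-1$.*

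*(ii) If $k^2/h\to0$, then $\sigma(m,n)=(1+o(1))\,2^k\binom hk$.*

*(iii) For all sufficiently large $n$ we have $4.65^n\le\sigma(n+1,n)\le5.83^n$.*

**Proof:** (i) For $k=1$ we have $L=D=2h+1$.

(ii) For $1\le r\le k$ we have $\binom h{r-1}\le\frac k{h-k+1}\binom hr$. The binomial theorem then gives

$$2^k\binom hk\le L\le D\le\Big(1+\frac k{2(h-k+1)}\Big)^k\,2^k\binom hk .$$

(iii) Here $D=\sum_r2^r\binom nr^2\le(1+\sqrt2)^{2n}<5.83^n$.

For the lower bound we use all alternating sets $\{0<j_1<\dots<j_r\}\subseteq\{0,\dots,n\}$. The map $j_s\mapsto(j_s+s)/2$ identifies them with the $r$-element subsets of $\{1,\dots,\lfloor(n+r)/2\rfloor\}$. By Lemmas 3.3 and 3.4,

$$\sigma(n+1,n)\ge2^r\binom nr\binom{\lfloor(n+r)/2\rfloor}r .$$

Take $r=\lfloor3n/5\rfloor$. By Stirling's formula the $n$th root of the right–hand side tends to $(2^9\,5^5/3^6)^{1/5}$, which exceeds $4.65$. □

The next result is the direct counterpart of the interval property in [3].

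**Corollary 3.8** *For $n\ge m-1$ there is a problem $(\mathrm P_\lambda)$ for which the set of parameter values with tripartition $(\{m\},\{1,\dots,m-1\},\emptyset)$ has at least $2^{m-2}\binom n{m-1}$ components of positive length. For fixed $m$, the order $n^{m-1}$ is the largest possible for any tripartition.*

**Proof:** Lemma 3.4 gives $2^{m-1}\binom n{m-1}$ nodes with full support. By the proof of Lemma 3.3, their values $\lambda(0)$ are distinct and lie outside the set in question. By (6) each is an endpoint of a component of positive length. A component has at most two endpoints, which proves the lower bound. The last statement follows from the bound $2mD$ on the number of transition-points. □

## 4 Application to mean–variance models

Suppose an investor has several estimates $V_0,\dots,V_m$ of the covariance matrix. The investor minimizes variance under the first and imposes a common limit $v$ under the others. With expected returns $\bar r$ and all–one vector $e$, the model is

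$$(\mathrm{MV}_\lambda)\qquad\min_w\{\,w^TV_0w\ :\ e^Tw=1,\ \bar r^Tw=\lambda,\ w\ge0,\ w^TV_jw\le v\ \ (j=1,\dots,m)\,\}.$$

Only the required return varies. The lower bound carries over, even when the estimates almost agree.

**Theorem 4.1** *For $m\ge2$ and $n\ge1$ there is a model $(\mathrm{MV}_\lambda)$ with $n+2$ assets, and with all $V_j$ arbitrarily close to the identity, in which the last variance limit switches $L$ times as $\lambda$ increases. Every feasible portfolio holds all assets.*

**Proof:** Take a $\delta$-small family from the proof of Theorem 3.6. Put $N:=n+2$ and $R:=1/(2N)$. Let $\bar r$ be a unit vector orthogonal to $e$, and let the columns of $U$ be an orthonormal basis of $\{e,\bar r\}^\perp$. Define

$$w^TV_jw:=\|w\|^2-2W_j(e^Tw,U^Tw),\qquad v:=\frac1N+R^2 .$$

Then $\|V_j-I\|\le2N\delta$. The solutions of the two equations in $(\mathrm{MV}_\lambda)$ are $w=e/N+\lambda\bar r+Ux$ with $x\in\mathbb R^n$, and for these

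$$w^TV_jw=\frac1N+\lambda^2+2q_j(x).$$

The last limit reads $\lambda^2+\|x\|^2\le R^2$. It implies $w_i\ge1/N-R>0$ for all $i$.

Hence for $0<\lambda<R$ the model is equivalent to $(\mathrm P_{\lambda'})$ with $\lambda'=(R^2-\lambda^2)/2$, and the limits have the same multipliers in both problems. The value $\lambda'$ runs monotonically through $(0,R^2/2)$. If $3\delta<R$, then by (4) this interval contains $\frac12\|x(\theta)\|^2$ for every node used in Lemma 3.3. □

With two variance limits, for instance, one of them can switch $2N-3$ times along the frontier of $N$ assets, while the set of assets held never changes.

## 5 Concluding remarks

For strictly feasible and solvable problems with convex quadratic constraints, the parameter range still splits into finitely many points and intervals of constant tripartition, as in [3]. However, their number is no longer bounded in terms of the number of tripartitions. A procedure that visits every transition-point, like the algorithm of [3], needs order $n^{m-1}$ iterations in the worst case for fixed $m$, and at least order $m^n$ for fixed $n$.

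Three questions remain open.

1. We do not know whether $\sigma(m,n)=D$ for all $m$ and $n$. The construction of Lemma 3.4 attains the Bézout number for all alternating sets at once, and it misses $D$ only because of this parity condition.
2. For fixed $n$ we have determined the number of switches of one constraint asymptotically, but the total number of transition-points only up to a factor of order $m$.
3. Although our Hessians are well conditioned, the data involve widely separated scales. The worst case for data of small bit size may be smaller.
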